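# Inverse melting without frustration in the fermionic Ising ferromagnet in a transverse field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frustration has been proposed as the ingredient that lets a magnet order on heating without a built-in degeneracy, and mean-field calculations indicate that a transverse field suppresses such inverse transitions. We prove that on a lattice the transverse field alone can create one. The model is the nearest-neighbour fermionic Ising model on $\mathbb Z^d$, $d\ge2$, with uniform ferromagnetic or Mattis couplings. Let the field lie in a suitable interval just below the critical field of the quantum Ising ground state, excluding at most countably many values if $d=2$. Then there is an interval of chemical potentials in which the model is paramagnetic at the lowest temperatures and acquires long-range order on heating. The transition is of first order, and the ordered phase has the larger entropy. At zero field, heating never produces order from the nonmagnetic ground state. We also determine the low-temperature phase boundary for every positive subcritical field, with the same exclusion in $d=2$.

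## I. Introduction

In an inverse transition a system orders when it is heated. The basic question about such transitions is which microscopic ingredients they require. The mean-field Blume–Capel ferromagnet melts inversely if its magnetic states are given an extra degeneracy [1]. The Ghatak–Sherrington spin glass needs no such help [2,3], and its inverse freezing is also seen in three-dimensional simulations [4]. An inverse transition without an imposed degeneracy is called *natural*.

Magalhaes, Zimmer and Morais [5] examined the role of frustration in a fermionic Hopfield model. They found reentrance in the frustrated cases and none in the unfrustrated Mattis limit. They suggested that frustration may be essential more generally, and asked whether trivial randomness can ever give a natural inverse transition. They also asked how the answer changes in a transverse field $\Gamma$. An earlier study of the fermionic spin glass, in the static approximation, had found that $\Gamma$ removes the reentrance [6].

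Some unfrustrated examples have been found since. Cavity calculations on heterogeneous random graphs [7] and simulations on the Lieb lattice [8] show inverse transitions, which rely on inequivalent sites. Order at arbitrarily high temperature has been proved for models with unbounded local variables [9]. A quantum form of inverse freezing has been proposed for eigenstates of disordered chains [10].

Here we take the unfrustrated limit of the model of Ref. [5], put it on the hypercubic lattice and add the transverse field. Every site has two magnetic and two nonmagnetic states, and after a gauge transformation all sites and all bonds are equivalent. We prove that this model melts inversely in a range of $\Gamma$, while at $\Gamma=0$ its nonmagnetic ground state never orders on heating. A natural inverse transition therefore needs neither frustration nor randomness, and quantum fluctuations can be its cause. We know of no earlier proof of this phenomenon.

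The mechanism is a competition between two gaps. In the nonmagnetic phase, creating a moment costs a binding energy that stays positive at the quantum critical point. In the ordered phase, collective spin excitations become arbitrarily cheap near that point, so this phase has more thermal entropy. Phonons play a similar role in the melting-curve minimum of $^4$He [11].

The proof has to reach the quantum critical point, where expansions around a classical ground state are unavailable. We use correlation inequalities and reflection positivity [12–14] instead. Reflection positivity has been applied to other annealed dilute magnets, where it gives staggered phases [15,16]. Our one deep input is Björnberg's theorem that the quantum Ising transition is continuous [17].

Section II defines the model and lists the known facts we use. Section III states the results and deduces the main theorem from them, and Section IV concludes. The remaining proofs are in Appendices A–D.

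## II. Model

Let $\Lambda=(\mathbb Z/N\mathbb Z)^d$ with $d\ge2$, and let $N\to\infty$ through powers of two. For arbitrary signs $\xi_i=\pm1$ and $\mu\ge0$, set

$$
H=-\sum_{\langle ij\rangle}\xi_i\xi_jS_i^zS_j^z-\Gamma\sum_iS_i^x-\mu\sum_i(n_{i\uparrow}+n_{i\downarrow}-2).\tag{1}
$$

Here $S_i^z=n_{i\uparrow}-n_{i\downarrow}$ and $S_i^x=c_{i\uparrow}^\dagger c_{i\downarrow}+c_{i\downarrow}^\dagger c_{i\uparrow}$. Exchanging $\uparrow$ and $\downarrow$ wherever $\xi_i=-1$ removes the signs, so from now on $\xi_i=1$.

The set $A$ of singly occupied sites is conserved. We call its sites *moments* and the other sites *vacancies*. With $\beta=1/T$,

$$
\operatorname{Tr}e^{-\beta H}=(1+e^{-2\beta\mu})^{|\Lambda|}\,\Xi,\qquad \Xi=\sum_{A\subset\Lambda}z^{|A|}Z_A,\qquad z=\frac1{2\cosh\beta\mu}.\tag{2}
$$

Here $Z_A=\operatorname{Tr}e^{-\beta H_A}$, where

$$
H_A=-\sum_{\langle ij\rangle\subset A}\sigma_i^z\sigma_j^z-\Gamma\sum_{i\in A}\sigma_i^x
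$$

is the quantum Ising Hamiltonian on $A$.

Let $\rho_N=\langle|A|\rangle/|\Lambda|$ and $\chi_N=\sum_j\langle S_0^zS_j^z\rangle$. The model is *paramagnetic* if $\chi_N$ stays bounded. It is *ordered* if $\liminf\chi_N/|\Lambda|>0$.

We call the case $A=\Lambda$ the *pure model*. Put $p_N=|\Lambda|^{-1}\ln Z_\Lambda$ and $p=\lim p_N$, and let $-\mu_0$ be the limiting ground-state energy per site of the pure model. Define

$$
\theta(\beta)=p-\beta\mu_0\in[0,\ln2],\qquad \delta=\mu_0-\Gamma .\tag{3}
$$

Thus $\theta$ is the thermal part of the pure pressure, and $\delta$ is the cost of an isolated moment at $\mu=\mu_0$. A product of dimer ground states gives

$$
\delta\ge\sqrt{\Gamma^2+1/4}-\Gamma>0.\tag{4}
$$

In the path integral, site $i$ carries a function $s_i$ on a circle of length $\beta$. It is either identically zero, with weight $1$, or $\pm1$-valued with $k$ jumps, with weight $z\,\Gamma^k\,dt_1\cdots dt_k$. The paths interact through $\exp\sum_{\langle ij\rangle}\int s_is_j\,dt$. We write $\mathbb P,\mathbb E$ for the resulting probability measure. Given $A$, it is the space-time Ising model on $A$.

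We use the following known facts.

**(F1) Correlation inequalities.** The space-time Ising model satisfies the Griffiths and FKG inequalities [18,19]. Its two-point function $G_D$ in a space-time box $D$ with free boundary increases to a limit $G(i,t)$ as $D\uparrow\mathbb Z^d\times\mathbb R$. The Messager–Miracle-Solé inequality [20], applied to Trotter approximants, gives $G(i,t)\le G(i,0)$.

Let $m=m(\Gamma)$ be the limit of the magnetization in boxes with plus boundary. For $D=[-n,n]^d\times[-\tau,\tau]$, the Simon–Lieb inequality [18,21] gives $m\le\Phi_D\,m$, where

$$
\Phi_D=2\sum_iG_D(i,\tau)+d\sum_{|i|_\infty=n}\int_{-\tau}^{\tau}G_D(i,t)\,dt.\tag{5}
$$

**(F2) Random clusters** [19, Ch. 2]. Place Poisson cuts of rate $\Gamma$ on the time lines and Poisson bridges of rate $2\lambda$ between neighbouring lines. Weight by $2^{\#\text{clusters}}$ and give the clusters independent random signs. This yields the space-time Ising model with coupling $\lambda$; our model has $\lambda=1$.

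The conditional intensities of cuts and bridges lie in $[\Gamma,2\Gamma]$ and $[\lambda,2\lambda]$. Given the configuration outside a box, the law inside lies stochastically between the free and the wired law.

The free and wired limits $\phi^0,\phi^1$ on $\mathbb Z^d\times\mathbb R$ decrease with $\Gamma$, and each has at most one unbounded cluster. We have $m=\phi^1(0\leftrightarrow\infty)$, and $\phi^0=\phi^1$ for all but countably many $\Gamma$.

**(F3) Critical field.** There is $\Gamma_c\in(0,\infty)$ with $m>0$ for $\Gamma<\Gamma_c$ and $m=0$ for $\Gamma>\Gamma_c$ [18]. For $d\ge2$, also $m(\Gamma_c)=0$ [17].

**(F4) Reflection positivity.** The measure $\mathbb P$ is a nearest-neighbour ferromagnet with spins in $L^2[0,\beta]$. It therefore obeys Gaussian domination [12] and the chessboard estimate [13]. The latter says the following. Tile $\Lambda$ by cubes, an even number in each direction. If a reflection-symmetric event has probability $q$ of occurring in all $n$ cubes, then it has probability at most $q^{k/n}$ of occurring in $k$ given cubes.

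We call $\Gamma$ **admissible** if $0<\Gamma<\Gamma_c$ and, when $d=2$, $\phi^0=\phi^1$. Every $\Gamma\in(0,\Gamma_c)$ is admissible for $d\ge3$, and all but countably many are for $d=2$.

## III. Results

**Theorem 1 (inverse melting).** *For each $d\ge2$ there is $\Gamma_0<\Gamma_c$ with the following property. For every admissible $\Gamma>\Gamma_0$ there are $T_0>0$ and a continuous, strictly increasing function $\mu_c$ on $(0,T_0)$, with $\mu_c(0+)=\mu_0$, such that the model is paramagnetic for $\mu>\mu_c(T)$ and ordered for $0\le\mu<\mu_c(T)$. The density of moments and the entropy per site both jump across this line, and both are larger on the ordered side.*

*In particular, for each $\mu\in(\mu_0,\mu_c(T_0-))$ there is $T_*\in(0,T_0)$ such that the model is paramagnetic for $0<T<T_*$ and ordered for $T_*<T<T_0$.*

The transverse field is essential. At $\Gamma=0$ the ground state changes from ordered to nonmagnetic at $\mu_0=d$.

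**Theorem 2 (classical limit).** *If $\Gamma=0$ and $\mu\ge d$, the model is paramagnetic at every temperature.*

Theorem 1 rests on two further results. The first holds for all admissible fields.

**Theorem 3 (phase boundary).** *There is $b=b(d)\in(0,\inf_{\Gamma\le\Gamma_c}\delta)$ with the following property. For every admissible $\Gamma$ there are $C,T_0>0$ and a continuous function $\mu_c$ on $(0,T_0)$ such that:*

*(i) for $\mu>\mu_c(T)$ the model is paramagnetic and $\limsup\rho_N\le Ce^{-b\beta}$;*

*(ii) for $0\le\mu<\mu_c(T)$ it is ordered and $\liminf\rho_N\ge1-Ce^{-b\beta}$;*

*(iii) as $T\to0$,*

$$
\mu_c(T)=\mu_0+T\left[\theta(\beta)-(1+o(1))\,e^{-\beta\delta-\theta(\beta)}\right].\tag{6}
$$

Equation (6) decides which way the boundary bends. If $\theta\ge e^{-\beta\Delta}$ at low temperature for some $\Delta<\delta$, then $\mu_c(T)>\mu_0$. If $\theta\le e^{-\beta\Delta}$ for some $\Delta>\delta$, then $\mu_c(T)<\mu_0$. The second result shows that the first case occurs.

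**Theorem 4 (soft excitations).** *Let $d\ge2$. For every $\Delta>0$ there is a neighbourhood of $\Gamma_c$ such that, for each $\Gamma$ in it, $\theta(\beta)\ge e^{-\beta\Delta}$ for all sufficiently large $\beta$.*

*Proof of Theorem 1.* Apply Theorem 4 with $\Delta=b/2$ to obtain $\Gamma_0$. Since $\Delta<\delta$, Eq. (6) gives $\mu_c(0+)=\mu_0$ and, for small $T$,

$$
0<\beta(\mu_c-\mu_0)<\theta .
$$

It remains to prove the entropy jump and the monotonicity.

The entropy is $\mathcal S=\ln\operatorname{Tr}e^{-\beta H}+\beta\langle H\rangle$. The sector $A=\Lambda$ gives $\ln\operatorname{Tr}e^{-\beta H}\ge|\Lambda|(p_N-\beta\mu)$. Letting $\beta\to\infty$ in Lemma A1 below gives $H\ge(\mu-\mu_{0,N})|A|$, where $-\mu_{0,N}$ is the pure ground-state energy per site on $\Lambda$. In the ordered phase, therefore,

$$
\liminf\frac{\mathcal S}{|\Lambda|}\ge\theta-\limsup\beta(\mu-\mu_0)(1-\rho_N)\ge\frac\theta2\ge\frac12e^{-b\beta/2}.\tag{7}
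$$

In the paramagnet, a site fails to be doubly occupied with probability at most $\rho_N+e^{-2\beta\mu}$. Subadditivity of entropy gives

$$
\limsup\frac{\mathcal S}{|\Lambda|}\le C'\beta e^{-b\beta}.\tag{8}
$$

For large $\beta$ this is smaller than (7), which proves the jump.

The limiting grand potential is concave in $(T,\mu)$, and minus the $T$-component of a supergradient is an entropy. Approaching $(T,\mu_c(T))$ from the ordered side gives a supergradient there whose entropy obeys (7). By concavity, every supergradient at $(T',\mu_c(T))$ with $T'>T$ has at least this entropy. For $T'$ close to $T$ this exceeds the bound (8), so the point is not in the closure of the paramagnetic phase. Hence $\mu_c(T')>\mu_c(T)$. Since $\mu_c$ is continuous, it is strictly increasing. ∎

## IV. Conclusion

Trivial randomness can give a natural inverse transition, and so can a model with no randomness at all. In the fermionic Ising ferromagnet the ingredient responsible is the transverse field, as the comparison of Theorems 1 and 2 shows. Equation (6) identifies the condition at low temperature: the thermal excitations of the ordered phase must be cheaper than an isolated moment in the nonmagnetic phase.

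This also suggests why infinite-range unfrustrated models miss the effect. There only one collective mode softens, and one mode contributes nothing to the free energy per site. On a lattice a positive density of modes softens.

The proof gives no numerical value for $\Gamma_0$, and the window $(\Gamma_0,\Gamma_c)$ may be narrow. We expect the exceptional set in $d=2$ to be empty but have not proved it. The ordered phase here is a Mattis state, and we make no claim about the glassy phase of the quantum Hopfield model.

## Appendix A: The first-order boundary

In Appendices A and B, $\Gamma$ is admissible and $\beta$ is large. The limit $N\to\infty$ is taken first. The symbol $o(1)$ refers to $\beta\to\infty$ and $o_N(1)$ to $N\to\infty$. Constants $C,c$ do not depend on $\beta$, $N$ or $z$. We let $z$ range over $(0,\infty)$.

Let $\partial A$ be the set of edges joining $A$ to its complement. Call two edges adjacent if they lie in a common elementary square. The components of $\partial A$ are *contours*.

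We recall their standard properties. At most $C^n$ contours of $n$ edges contain a given edge. A contour $\gamma$ with at most $\ln N$ edges is the boundary of a set $\operatorname{Int}\gamma$ of at most $|\gamma|^2$ sites. Every contour has at least $2d$ edges. Equality holds only for the *elementary* contours, which enclose a single site. We call that site an isolated vacancy or an isolated moment, and write $I(A)$ for the number of isolated vacancies.

Put

$$
K=\frac{p_N-\ln(2\cosh\beta\Gamma)}d,\qquad h_N=p_N+\ln z .
$$

For large $N$ we have $K\ge(\beta\delta-1)/d$.

**Lemma A1.** *There is $\kappa=\kappa(d,\Gamma)>0$ such that, for $\beta\ge2$,*

$$
z^{|A|}Z_A\le\exp\left(h_N|A|-\tfrac12K|\partial A|-\kappa\beta I(A)\right),\tag{A1}
$$

*with equality for $A=\emptyset$ and $A=\Lambda$.*

*Proof.* Multiply the coupling by $\lambda\in[0,1]$ and integrate:

$$
\ln Z_A=|A|\ln(2\cosh\beta\Gamma)+\beta\sum_{\langle ij\rangle\subset A}\int_0^1\langle\sigma_i^z\sigma_j^z\rangle_{A,\lambda}\,d\lambda .
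$$

For $A=\Lambda$ each edge contributes exactly $K$, by symmetry. For general $A$ each edge contributes at most $K$, by Griffiths' inequality. Since $A$ contains $d|A|-|\partial A|/2$ edges, this proves (A1) without its last term.

Let $i$ be an isolated vacancy, and put $j=i+e_1$, $k=i+e_1+e_2$ and $l=i+e_2$. The edge $jk$ lies in $A$ and determines $i$. By Griffiths' inequality it suffices to show

$$
\langle\sigma_j^z\sigma_k^z\rangle_{\Lambda,\lambda}-\langle\sigma_j^z\sigma_k^z\rangle_{\Lambda\setminus i,\lambda}\ge2\kappa\qquad(1/2\le\lambda\le1).\tag{A2}
$$

Compare conditional intensities. The random-cluster measure on $\Lambda$ dominates the one on $\Lambda\setminus i$ supplemented by independent cuts of rate $2\Gamma$ on line $i$ and bridges of rate $\lambda$ from line $i$.

In the supplemented configuration, consider the following event in the time window $[-\frac12,\frac12]$:

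- Line $j$ has one cut in $[-\frac12,-\frac14]$, one in $[\frac14,\frac12]$ and no others. It has no bridges except to $i$.
- Lines $i,k,l$ have no cuts.
- The edges $ji$, $il$ and $lk$ each carry a bridge in $[-\frac14,\frac14]$.

The intensity bounds in (F2) bound its probability below uniformly in $\beta$, $N$ and $\lambda$. On this event $(j,0)$ and $(k,0)$ are connected, but they are not connected without line $i$. This proves (A2). ∎

By (4), $\delta\ge\delta_*:=\sqrt{\Gamma_c^2+1/4}-\Gamma_c$. Set $b=\delta_*/(d^22^{d+2})$ and $\varepsilon=e^{-b\beta}$.

**Lemma A2.** *For every edge set $F$,*

$$
\mathbb P(F\subset\partial A)\le\varepsilon^{|F|}.\tag{A3}
$$

*Moreover, there is $\eta=C\varepsilon$ such that, with probability $1-o_N(1)/|\Lambda|$, all contours have at most $\ln N$ edges and $\sum_\gamma|\operatorname{Int}\gamma|\le\eta|\Lambda|$.*

*Proof.* Tile $\Lambda$ by cubes of side two. If every cube contains an edge of $\partial A$, then $|\partial A|\ge|\Lambda|/2^d$. Since $\Xi\ge\max(1,e^{h_N|\Lambda|})$, Lemma A1 bounds the probability of this event by $2^{|\Lambda|}\exp(-K|\Lambda|/2^{d+1})$.

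By the chessboard estimate, $k$ given cubes all contain such an edge with probability at most $(2^{2^d}e^{-K/2})^k$. Either in this tiling or in its shift by $(1,\dots,1)$, at least $|F|/(d2^d)$ cubes contain an edge of $F$. This proves (A3) for large $\beta$.

A contour longer than $\ln N$ has probability at most $d|\Lambda|\sum_{n>\ln N}(C\varepsilon)^n=o_N(1)/|\Lambda|$. Let $X$ be the sum of $|\gamma|^2$ over the remaining contours, and let $t=1/\ln N$. Expanding the product over contours and using (A3),

$$
\mathbb Ee^{tX}\le\prod_{|\gamma|\le\ln N}\left(1+t|\gamma|^2e^{|\gamma|}\varepsilon^{|\gamma|}\right)\le e^{tC'\varepsilon|\Lambda|}.
$$

Markov's inequality with $\eta=2C'\varepsilon$ finishes the proof. ∎

On the event in Lemma A2, the sites outside all interiors are either all moments or all vacancies. Accordingly, the density $R=|A|/|\Lambda|$ is at least $1-\eta$ or at most $\eta$.

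**The transition.** Put $h=p+\ln z$ and $\Pi(h)=\lim|\Lambda|^{-1}\ln\Xi$. The function $\Pi$ is convex, and its slope runs from $0$ to $1$. Wherever it is differentiable, $R\to\Pi'(h)$ in probability, so $\Pi'\notin(\eta,1-\eta)$.

Hence there is a unique $h_c$ at which the slope jumps from at most $\eta$ to at least $1-\eta$. It is the unique minimizer of $\Pi(h)-h/2$, so it is continuous in $\beta$. By convexity, the event $R\ge1/2$ is exponentially unlikely for $h<h_c$, and $R\le1/2$ is exponentially unlikely for $h>h_c$. This gives the density bounds of Theorem 3.

**The paramagnet.** Let $h<h_c$. Given $A$, spins in different components of $A$ are uncorrelated. So $\chi_N$ is at most the expected size of the component of the origin.

With probability $1-o_N(1)/|\Lambda|$, every moment lies in the interior of some contour. A component of $A$ cannot cross a contour. Hence

$$
\chi_N\le o_N(1)+\sum_{\gamma:\,0\in\operatorname{Int}\gamma}|\gamma|^2\varepsilon^{|\gamma|}\le C.
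$$

**Location of the transition.** Let

$$
w=\lim_Ne^{-dK}=2\cosh(\beta\Gamma)\,e^{-p}=(1+o(1))\,e^{-\beta\delta-\theta}.
$$

Give a contour the weight $e^{-K|\gamma|/2}$. Per site, the elementary contours have total weight $w$ and all other contours have total weight $o(w)$. The contours determine $A$ up to complementation. Writing $h_+=\max(h,0)$, Lemma A1 therefore gives

$$
\begin{aligned}
\Pi(h)&\le\eta h_++(1+o(1))w&&(h<h_c),\\
\Pi(h)&\le\max\{h,(1-\eta)h\}+(1+o(1))w&&(h>h_c).
\end{aligned}
$$

Since $\Pi\ge h_+$, letting $h\to h_c$ yields $|h_c|\le(1+o(1))w$.

For $h>h_c$ we can do better. Suppose $R\ge1-\eta$, and obtain $A'$ from $A$ by filling the isolated vacancies and erasing the isolated moments. The nonelementary contours determine $A'$ up to complementation.

The isolated moments lie in the complement of $A'$. That set has at most $2\eta|\Lambda|$ sites, because $A$ has no more isolated moments than vacancies. Summing (A1) over isolated moments, isolated vacancies and the other contours gives

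$$
\Pi(h)\le h_++2\eta w+e^{-\kappa\beta}w+o(w)=h_++o(w).
$$

On the other hand, $Z_A\ge(2\cosh\beta\Gamma)^{|A|}$ gives $\Pi(h)\ge\ln(1+e^hw)$. Letting $h\downarrow h_c$, we conclude that $h_c=(1+o(1))w$.

Finally, define $\mu_c$ by $2\cosh\beta\mu_c=e^{p-h_c}$. Then $\beta\mu_c=p-h_c+O(e^{-2p})$, and $e^{-2p}=o(w)$. This is (6). All of Theorem 3 is now proved except the long-range order for $h>h_c$.

## Appendix B: Long-range order in the dense phase

### 1. Fluctuations between scales

Write $(u,v)=\sum_i\int u_iv_i\,dt$ and $\|u\|^2=(u,u)$. Put $V=\beta|\Lambda|$ and $[u]=V^{-1}\sum_i\int|u_i|\,dt$. Let $\partial_0$ be the time derivative, and let $(\partial_\nu f)_i=f_i-f_{i-e_\nu}$ for $1\le\nu\le d$.

The next two lemmas hold for every $z$ and also for the pure model. A related space-time infrared bound for the pure model appears in Ref. [22].

**Lemma B1.** *For $\nu\ge1$, $\mathbb Ee^{(s,\partial_\nu f)}\le e^{\|f\|^2/2}$. If $f$ is periodic and Lipschitz in time and $|f|\le1$, then $\mathbb Ee^{(s,\partial_0f)}\le e^{3\Gamma\|f\|^2}$.*

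*Proof.* The first bound is Gaussian domination. For the second, condition on $A$ and integrate by parts. A jump of $s_i$ to $\pm1$ at time $t$ acquires the factor $e^{\mp2f_i(t)}$.

This adds to $-H_A$ a matrix $W(t)$ whose Hermitian part is $\Gamma\sum_{i\in A}(\cosh2f_i(t)-1)\sigma_i^x$. That part is at most $3\Gamma\sum_if_i(t)^2$, so $\|e^{\tau W(t)}\|\le\exp(3\Gamma\tau\sum_if_i(t)^2)$. With $\tau=\beta/n$, Hölder's inequality for traces gives

$$
\Big|\operatorname{Tr}\prod_{k=1}^ne^{-\tau H_A}e^{\tau W(k\tau)}\Big|\le Z_A\prod_{k=1}^n\big\|e^{\tau W(k\tau)}\big\|.
$$

Let $n\to\infty$ and use Trotter's formula. ∎

Let $L$ be the power of two with $L\le\beta<2L$. For dyadic $r\le N$, partition space-time into *$r$-cells*. Each is a dyadic cube of side $r$ times a dyadic time interval of length $\beta\min(r/L,1)$. Let $u^r$ denote the function obtained by averaging $u$ over the $r$-cells.

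**Lemma B2.** *There is $C_1$ such that, for dyadic $r<N$ if $d\ge3$, and for dyadic $r<L$ if $d=2$,*

$$
\mathbb P\left([s^r-s^{2r}]\ge C_1r^{-1/4}\right)\le\exp(-Vr^{-5/2}).\tag{B1}
$$

*Proof.* We have $V[s^r-s^{2r}]=\max_g(s,g-g^{2r})$, where $g$ ranges over the $\pm1$-valued functions that are constant on $r$-cells. In the stated cases there are at most $V/r^3$ cells.

Fix $g$ and put $u=g-g^{2r}$. Within each $2r$-cell, average $u$ successively in the directions $0,1,\dots,d$. The final result is zero, so $u$ is the sum of the $d+1$ successive differences. The difference in direction $\nu$ is bounded by $4$ and has zero mean along segments of length at most $4r$. If $r\ge L$, the difference in the time direction vanishes.

Taking primitives along these segments gives $u=\sum_\nu\partial_\nu f_\nu$ with $|f_\nu|\le16r$. By Hölder's inequality and Lemma B1, there is $C_0$ such that

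$$
\mathbb Ee^{t(s,u)}\le e^{C_0t^2r^2V}\qquad\big(0\le t\le1/(C_0r)\big).
$$

For $0<a\le2$, take $t=a/(2C_0r^2)$. Then $\mathbb P((s,u)\ge aV)\le\exp(-a^2V/(4C_0r^2))$. For $a>2$ the event is empty.

Choose $a=C_1r^{-1/4}$ with $C_1^2=8C_0$, and sum over the at most $2^{V/r^3}$ choices of $g$. ∎

We shall use $\sum_{r\ge\ell}r^{-1/4}\le7\ell^{-1/4}$, where the sum is over dyadic $r$. By Jensen's inequality,

$$
\chi_N/|\Lambda|\ge\mathbb E(s^N)^2,\tag{B2}
$$

since $s^N$ is the average of $s$ over all of space-time. From now on $h>h_c$, so $\mathbb P(i\notin A)\le\eta+o_N(1)$.

### 2. Dimensions $d\ge3$

Choose $\Gamma'\in(\Gamma,\Gamma_c)$ at which $\phi^0=\phi^1$, and put $m_0=m(\Gamma')>0$. Monotonicity in $\Gamma$, the FKG inequality and uniqueness of the unbounded cluster give $G\ge m_0^2$ everywhere.

Fix a dyadic $\ell$ with $7C_1\ell^{-1/4}\le m_0^2/4$. Then fix a space-time box $D$ around an $\ell$-cell so large that the free two-point function in $D$ is at least $\frac34m_0^2$ between any two points of the cell. The cell's duration lies in $[\ell,2\ell]$, so $D$ can be chosen independently of $\beta$.

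With probability $1-o(1)$, every site of $D$ carries a moment. Griffiths' inequality then gives

$$
\mathbb E[s^\ell]\ge\mathbb E\big[(s^\ell)^2\big]\ge m_0^2/2
$$

for large $\beta$ and $N$.

Sum (B1) over $\ell\le r<N$. The exceptional probabilities add up to at most $e^{-\sqrt N}\log_2N$. Hence $\mathbb E|s^N|\ge m_0^2/4-o_N(1)$, and (B2) proves long-range order.

### 3. Dimension $d=2$

Here (B1) stops at scale $L$. We finish with a Peierls argument for block spins, in the spirit of Ref. [14]. The input at small scales is a coarse-graining estimate of the kind used in Ref. [23]. This is the only place where we need $\phi^0=\phi^1$ at $\Gamma$ itself.

**Lemma B3.** *For every sufficiently large dyadic $\ell$ there are $C,c>0$ such that the pure model satisfies $\mathbb P([s^\ell]\le m/2)\le Ce^{-cV}$ for all large $\beta$ and $N$.*

*Proof.* Put $\alpha=m/20$. Call a point *far-connected* if its cluster reaches distance $n$ from it. Choose $n$ so that this has $\phi^1$-probability less than $m+\alpha/2$.

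Call a cluster *small* if its volume is at most $v=(2n+1)^3$. Every point of any other cluster is far-connected. Take $\ell$ so large that $2v/\ell^3\le\alpha$ and $(v/\ell^3)^{1/2}\le\alpha$.

For an $\ell$-cell $Q$ and a larger box $Q^+$ containing its $n$-neighbourhood, define:

- $a_Q$, the largest fraction of $Q$ covered by one cluster of the configuration restricted to $Q^+$;
- $b_Q$, the fraction of $Q$ that is far-connected;
- $y_Q$, the contribution of the small clusters to the average of $s$ over $Q$.

On $Q$ we then have

$$
|s^\ell|\ge2a_Q-b_Q-|y_Q|-\alpha.\tag{B3}
$$

Indeed, if the cluster defining $a_Q$ belongs to a small cluster, then $2a_Q\le\alpha$. Otherwise the clusters that are not small contribute at least $a_Q-(b_Q-a_Q)$ in absolute value.

Both $a_Q$ and $b_Q$ are increasing functions of the configuration in $Q^+$. Because $\phi^0=\phi^1$ and the unbounded cluster is unique, we can choose $Q^+$ so that the free expectation of $a_Q$ is at least $m-\alpha$ and the wired expectation of $b_Q$ is at most $m+\alpha$. Both quantities are uniformly Lipschitz in the duration of $Q$, which lies in $[\ell,2\ell]$. So one size of $Q^+$ serves for all $\beta$.

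By (F2), these bounds also hold conditionally on the configuration outside $Q^+$. Split the cells into boundedly many classes, each with disjoint boxes $Q^+$, and apply Azuma's inequality in each class. Outside probability $Ce^{-cV}$, the average of $a_Q$ over all cells is at least $m-2\alpha$, and that of $b_Q$ is at most $m+2\alpha$.

Given the clusters, their signs are independent, and $\mathbb E|y_Q|\le(v/\ell^3)^{1/2}\le\alpha$. Flipping a small cluster of volume $x$ changes the average of $|y_Q|$ by at most $2x/V$. The squares of these changes sum to at most $4v/V$. By the bounded-differences inequality, the average exceeds $2\alpha$ with probability at most $e^{-\alpha^2V/(2v)}$.

Outside these exceptional events, (B3) gives $[s^\ell]\ge m-9\alpha>m/2$. ∎

Fix $\ell$ so large that also $7C_1\ell^{-1/4}\le m/4$. Lemmas B2 and B3 give, in the pure model,

$$
\mathbb P([s^L]<m/4)\le Ce^{-cV}+e^{-VL^{-5/2}}\log_2L.\tag{B4}
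$$

Return to the full model. An $L$-cell is a square $B$ of side $L$ times the whole time circle. Let $\varphi_B$ be the average of $s$ over it. Call $B$ *defective* if at least one of the following holds:

(a) an edge of $\partial A$ has an endpoint in $B$;

(b) $B\subset A$ and $|\varphi_B|<m/4$;

(c) $|\varphi_B-\varphi_{B'}|\ge m/2$ for a neighbouring square $B'$.

We bound the probability that $k$ given squares all have a given type.

*Type (a).* The squares provide at least $k/2$ distinct edges of $\partial A$. By (A3), the probability is at most $(4L^2\varepsilon^{1/2})^k$.

*Type (b).* If every square has this type, then $A=\Lambda$ and $[s^L]<m/4$. The chessboard estimate and (B4) give, for large $N$, the bound

$$
\left(2\exp\{-\min(c\beta L^2,\ \beta L^{-1/2})\}\right)^k .
$$

*Type (c).* There are at most $8^k$ choices of the neighbours $B'$ and of the signs of the differences. For each choice, select $n\ge k/8$ disjoint pairs $(B,B')$. Put $u=\sum\pm(1_B-1_{B'})$ with the chosen signs.

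On the event in question, $(s,u)\ge nm\beta L^2/2$. Also $u=\partial_1f_1+\partial_2f_2$, where the $f_\nu$ are supported on the pairs and bounded by $L$. Thus $\|f_1\|^2+\|f_2\|^2\le2n\beta L^4$. Lemma B1 and Chernoff's bound give a total probability of at most $(8e^{-cm^2\beta})^k$.

Since $L\le\beta<2L$, all three bases tend to zero as $\beta\to\infty$. Among $k$ defective squares at least $k/3$ share a type. Hence $k$ given squares are all defective with probability at most $\varepsilon_1^k$, where $\varepsilon_1=o(1)$.

Suppose two squares are not joined by a path of nondefective squares. Then some set of defective squares, connected when diagonal steps are allowed, contains or surrounds one of them or winds around the torus. The usual Peierls sum bounds the probability of this by $C\varepsilon_1+o_N(1)$.

Along a nondefective path, either all squares are vacant, or all lie in $A$ and have $|\varphi|\ge m/4$ with a common sign. Therefore, uniformly in $B$ and $B'$,

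$$
\mathbb E\,\varphi_B\varphi_{B'}\ge(m/4)^2(1-\eta)-C'\varepsilon_1-o_N(1).
$$

Averaging over $B$ and $B'$ and using (B2) proves long-range order. This completes the proof of Theorem 3. ∎

## Appendix C: Thermal excitations near the quantum critical point

This appendix concerns only the pure model.

**Lemma C1.** *At $\Gamma=\Gamma_c$, $\sum_iG(i,0)=\infty$.*

*Proof.* Suppose the sum is finite. Since $m(\Gamma_c)=0$, we have $G(i,t)\to0$ as $t\to\infty$. Also $G(i,t)\le G(i,0)$. By dominated convergence there is $\tau$ with $\sum_iG(i,\tau)<1/4$.

Next choose $n$ with $2d\tau\sum_{|i|_\infty=n}G(i,0)<1/4$. Then $\Phi_D<3/4$ in (5). Since $D$ is a finite box, $\Phi_D$ is continuous in $\Gamma$. Thus $\Phi_D<1$, and hence $m=0$, for some $\Gamma<\Gamma_c$. This contradicts (F3). ∎

We now turn large fluctuations into entropy. The energy estimate is that of Feynman's single-mode argument [24]. The additional task is to show that a positive density of such modes yields extensive entropy.

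*Proof of Theorem 4.* Fix $S>12\Gamma_c/\Delta$.

**Step 1: conditional fluctuations.** By Lemma C1 there is a cube $Q$ with $\sum_{i,j\in Q}G(i-j,0)\ge(S+3)|Q|$ at $\Gamma_c$. Let $M=\sum_{i\in Q}s_i(0)$. Since $m(\Gamma_c)=0$, a sufficiently large space-time box $D$ satisfies

$$
\langle M^2\rangle_D^{\rm free}>(S+1)|Q|,\qquad\langle M\rangle_D^+<1 .\tag{C1}
$$

Both expectations are continuous in $\Gamma$. So (C1) holds in a neighbourhood of $\Gamma_c$, which we take inside $(0,2\Gamma_c)$. Fix $\Gamma$ in this neighbourhood.

Let $\psi>0$ be the normalized ground state of $H_\Lambda$, with energy $E_0$. Then $\psi(\sigma)^2$ is the time-zero law of the path measure at $\beta=\infty$. Under that measure, Griffiths' inequality gives $\mathbb EM^2\ge(S+1)|Q|$. The Markov property and FKG show that the conditional mean of $M$, given the paths outside $D$, has absolute value at most $1$. Hence the expected conditional variance is at least $S|Q|$.

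Place $k\ge c|\Lambda|$ disjoint spatial translates of $D$ in the torus, with block spins $M_1,\dots,M_k$. Conditioning on less can only increase the expected conditional variance, so

$$
\mathbb E\operatorname{Var}(M_j\mid M_1,\dots,M_{j-1})\ge S|Q|.\tag{C2}
$$

**Step 2: a trial state.** Let $0<\alpha\le1/(2|Q|)$. Let $\varrho$ be the uniform mixture of the states $\exp(\mathrm i\alpha\sum_j\pm M_j)\psi$ over all choices of signs. The rotations leave the Ising interaction unchanged. On average they multiply $\sigma^x_i$ by $\cos2\alpha$ in the $k$ cubes. Therefore

$$
\operatorname{Tr}\varrho H_\Lambda\le E_0+2\Gamma\alpha^2k|Q|.\tag{C3}
$$

**Step 3: its entropy.** The matrix elements of $\varrho$ are

$$
\psi(\sigma)\psi(\sigma')\prod_j\cos\alpha\big(M_j(\sigma)-M_j(\sigma')\big).
$$

Let $v(t)=(\cos t,\sin t)$. Then $\varrho$ is the Gram matrix of the vectors $\psi(\sigma)\bigotimes_jv(\alpha M_j(\sigma))$. So it has the same nonzero eigenvalues as the $k$-qubit state

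$$
\tilde\varrho=\mathbb E\bigotimes_{j=1}^kv(\alpha M_j)\,v(\alpha M_j)^{\mathsf T}.
$$

Write the entropy of $\tilde\varrho$ as the sum over $j$ of the entropy of qubit $j$ conditioned on the earlier qubits. The earlier qubits can be prepared from the classical variables $M_1,\dots,M_{j-1}$. Strong subadditivity [25], in its data-processing form, therefore gives

$$
\mathcal S(\varrho)\ge\sum_j\mathbb E\,\mathcal S(\varrho_j),\qquad \varrho_j=\mathbb E\left[v(\alpha M_j)v(\alpha M_j)^{\mathsf T}\mid M_1,\dots,M_{j-1}\right].
$$

Let $x_j$ be the smaller eigenvalue of $\varrho_j$. It is at most the second diagonal entry, so $x_j\le\alpha^2|Q|^2$. Let $M_j'$ be a conditionally independent copy of $M_j$. With all moments conditional on $M_1,\dots,M_{j-1}$,

$$
x_j\ge\det\varrho_j=\tfrac12\,\mathbb E\sin^2\alpha(M_j-M_j')\ge\tfrac12\alpha^2\operatorname{Var}M_j .
$$

Here we used $\sin^2t\ge t^2/2$ for $|t|\le1$. Since $\mathcal S(\varrho_j)\ge x_j\ln(1/x_j)$, (C2) yields

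$$
\mathcal S(\varrho)\ge\tfrac12S\alpha^2k|Q|\ln\frac1{\alpha^2|Q|^2}.\tag{C4}
$$

**Step 4: the variational bound.** For large $\beta$, choose $\alpha^2|Q|^2=e^{-6\Gamma\beta/S}$. The Gibbs variational principle, together with (C3) and (C4), gives

$$
\ln Z_\Lambda+\beta E_0\ge\alpha^2k|Q|\,(3\Gamma\beta-2\Gamma\beta).
$$

Dividing by $|\Lambda|$ and letting $N\to\infty$, we obtain $\theta(\beta)\ge c'\beta e^{-6\Gamma\beta/S}$. Since $6\Gamma/S<\Delta$, the theorem follows. ∎

## Appendix D: The classical limit

*Proof of Theorem 2.* At $\Gamma=0$ the paths are constants $s_i\in\{-1,0,1\}$. Their weight is $e^{-\mathcal Q(s)}$, where

$$
\mathcal Q(s)=\frac\beta2\sum_{\langle ij\rangle}(s_i-s_j)^2+\lambda\sum_is_i^2,\qquad\lambda=\ln(2\cosh\beta\mu)-\beta d .
$$

For $\mu\ge d$ we have $\lambda>0$ at every temperature.

Extend the spins to all of $\mathbb Z$, with a penalty $t\sum_i1_{\{|s_i|\ge2\}}$. The penalty is even and increasing in $|s_i|$. By the Griffiths–Ginibre inequality [26], $\langle s_is_j\rangle$ is nonincreasing in $t$. Our model is the limit $t\to\infty$, so it suffices to bound $\chi_N$ at $t=0$.

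This is a discrete Gaussian model, for which we use the standard Gaussian bound [27]. Poisson summation gives

$$
\sum_{s\in\mathbb Z^\Lambda}e^{-\mathcal Q(s-a)}\le\sum_{s\in\mathbb Z^\Lambda}e^{-\mathcal Q(s)}
$$

for every real vector $a$, because the Fourier transform of a Gaussian is positive. Taking $a_i=y/(2\lambda)$ gives $\langle e^{y\sum_is_i}\rangle\le e^{y^2|\Lambda|/(4\lambda)}$. Comparing the terms of order $y^2$, we find $\chi_N\le1/(2\lambda)$. ∎

## References

[1] N. Schupper and N. M. Shnerb, Phys. Rev. E **72**, 046107 (2005).

[2] A. Crisanti and L. Leuzzi, Phys. Rev. Lett. **95**, 087201 (2005).

[3] *Guerra interpolation for inverse freezing*, arXiv:2505.06202.

[4] M. Paoluzzi, L. Leuzzi and A. Crisanti, *Thermodynamic first order transition and inverse freezing in a 3D spin-glass*, arXiv:0911.1152.

[5] S. G. Magalhaes, F. M. Zimmer and C. V. Morais, *Inverse freezing in the Hopfield Fermionic Ising Spin Glass*, arXiv:0912.4469.

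[6] S. G. Magalhaes, C. V. Morais and F. M. Zimmer, *Role of the transverse field in inverse freezing in the fermionic Ising spin-glass model*, arXiv:0803.2687.

[7] D. De Martino, S. Bradde, L. Dall'Asta and M. Marsili, *Topology-induced inverse phase transitions*, arXiv:1010.4062.

[8] *Monte Carlo studies of the Blume-Capel model on nonregular two- and three-dimensional lattices*, arXiv:2202.08385.

[9] E. Andriolo, M. Nguyen, E. Richards and T. Sulejmanpasic, *Proof of entropic order in generalized Ising models*, arXiv:2604.09768.

[10] T. Iadecola and M. Schecter, *Quantum inverse freezing and mirror-glass order*, arXiv:1805.05360.

[11] L. Goldstein, Phys. Rev. Lett. **5**, 104 (1960).

[12] J. Fröhlich, B. Simon and T. Spencer, Commun. Math. Phys. **50**, 79 (1976).

[13] J. Fröhlich, R. Israel, E. H. Lieb and B. Simon, Commun. Math. Phys. **62**, 1 (1978).

[14] J. Glimm, A. Jaffe and T. Spencer, Commun. Math. Phys. **45**, 203 (1975).

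[15] L. Chayes, R. Kotecký and S. B. Shlosman, Commun. Math. Phys. **171**, 203 (1995).

[16] R. Kotecký and B. Lees, *Staggered long-range order for diluted quantum spin models*, arXiv:1605.06279.

[17] J. E. Björnberg, *Vanishing critical magnetization in the quantum Ising model*, Commun. Math. Phys. **337**, 879 (2015).

[18] J. E. Björnberg and G. R. Grimmett, *The phase transition of the quantum Ising model is sharp*, J. Stat. Phys. **136**, 231 (2009).

[19] J. E. Björnberg, *Graphical representations of Ising and Potts models*, Ph.D. thesis, Cambridge (2009), arXiv:1011.2683.

[20] A. Messager and S. Miracle-Solé, J. Stat. Phys. **17**, 245 (1977).

[21] B. Simon, Commun. Math. Phys. **77**, 111 (1980); E. H. Lieb, *ibid.* **77**, 127 (1980).

[22] J. E. Björnberg, Commun. Math. Phys. **323**, 329 (2013).

[23] A. Pisztora, Probab. Theory Relat. Fields **104**, 427 (1996).

[24] R. P. Feynman, Phys. Rev. **94**, 262 (1954).

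[25] E. H. Lieb and M. B. Ruskai, J. Math. Phys. **14**, 1938 (1973).

[26] J. Ginibre, Commun. Math. Phys. **16**, 310 (1970).

[27] J. Fröhlich and Y. M. Park, Commun. Math. Phys. **59**, 235 (1978).
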